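\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathsf{R}}
\newcommand{\Int}{\mathsf{I}}
\newcommand{\Calls}{\mathsf{N}}
\newcommand{\kl}{\operatorname{kl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title[Sandboxes within Sandboxes]{Sandboxes within Sandboxes: Sound Supervision of Unverified Controllers with Optimal Intervention Rates by Nested Simulation}
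\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Safe-visor architecture should keep the probability of violating a specification at most $\eta$ for every unverified controller, and it should leave alone the controllers that already meet this bound. A supervisor that sees only the current run cannot do both in general, and we show that the history-based supervisor of Zhong et al.\ does not achieve the first goal. We determine how closely both goals can be met by a supervisor that calls copies of the controller on simulated states. The plant is a known general Markov decision process with finite horizon $H$, and the controller cannot tell simulation from reality. Probabilities include the supervisor's randomness, and only controller calls are counted as cost.

Given the optimal safety value function $V^*$, with initial value below $\eta$, a recursive supervisor enforces the bound $\eta$ for every controller using at most $n$ simulated runs on average. It overrides a controller of risk at most $\rho\eta$, $\rho\le1$, with probability at most $2(1-\rho+\frac1{n+1})\rho^{n+1}$. These bounds do not depend on $\eta$, $H$ or the dimension, and a lower bound matches them up to absolute constants in the prefactor and the exponent. Given only a conservative certificate $V$ with initial value at most $\eta/2$, for instance one computed on a finite abstraction, a second supervisor enforces the bound $\eta$ and attains the same rate up to a factor $O(H)$, with $\rho$ still referring to the true risk. The conservatism affects only the expected number of calls, which is $O(CH^3(n+1))$ when $V\le C(V^*+\eta)$. The factor $C$ is necessary.
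\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

{\bf Motivations.}
The Safe-visor architecture of Zhong et al.~\cite{Zhong19,Zhong21} places a supervisor between a stochastic plant and an unverified controller, such as a neural network. At each time instant the supervisor either forwards the proposed input or replaces it by that of a verified safety advisor. It has two duties. The first is \emph{soundness}: whatever the controller does, the specification is violated with probability at most $\eta$. The second is \emph{permissiveness}: a controller that is safe enough should be allowed to work.

The obstacle is identified in~\cite[Section 3.3]{Zhong21}. A violation probability is an average over all runs, but the supervisor sees one run. It does not know how much risk the controller would have taken in the states that were not visited.

A controller that runs in a sandbox can, however, be copied and shown those states. At first sight this is too expensive. A controller that proposes a fatal input with probability $2\eta$ cannot be told from a harmless one with $o(1/\eta)$ calls, and $\eta$ may be $10^{-9}$. We show that enforcing a risk bound is far cheaper than testing it, and we determine how many calls it takes.

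{\bf Related Works.}
Runtime enforcement with a verified fallback goes back to the Simplex architecture~\cite{Sha} and to shields~\cite{Alshiekh}. For probabilistic specifications, Heck et al.~\cite[Theorem 3]{Heck} prove that for each threshold in $(0,1)$ there is an acyclic five-state MDP on which no shield is sound and allows all safe policies. Their shields see the current history only. They construct shields that keep one of the two properties and weaken the other, and they show that commonly used local shields are unsound.

The shields of Hamel-De le Court et al.~\cite{HBG,HBABF} are sound, and with an exact value function they admit an optimal safe policy. They require the agent to distribute its remaining risk budget over the successor states, which a given black-box controller does not do. With a conservative value function, the optimality guarantee in~\cite[Theorem 2]{HBABF} deteriorates with the approximation error.

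Among sampling methods, the closest are conformal risk control~\cite{CRC} and its applications to policies~\cite{Joshi,Prinster}. Joshi et al.~\cite{Joshi} maximize agreement with a given one-step policy under a chance constraint, without knowing the model. With a fallback that never fails, they control the risk exactly and bound the loss of agreement by a term of order $n^{-1/2}$, for $n$ samples, plus a model error. Their procedure returns the fallback whenever $n+1<1/\eta$. We assume a known model, as in~\cite{Zhong21,Heck}, and use it to remove this dependence on $\eta$.

Several of our tools are classical. Charging an input for the increase that it causes in a safety value function appears in~\cite{Wagener} and as the incurred risk of~\cite{Heck}. The recursion in Lemma~\ref{lem:nested} is that of the survival probability of a Galton--Watson process~\cite{AN}. Meeting an exact probability constraint from samples, without estimating anything, is the idea behind Bernoulli factories~\cite{KO,Huber}. Our second supervisor uses splitting guided by an importance function~\cite{KH,DD} and the size-biased spine of a branching process~\cite{LPP}. What we add is their use for enforcement: the supervisor is applied to its own simulations, and the physical run serves as the spine.

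{\bf Contributions.}
We consider a known plant with a finite horizon $H$, an advisor with a certified risk $v<\eta$, and a controller that behaves alike in simulation and in reality. For $\rho\in(0,1]$ and $n\in\N$, put
\begin{equation}\label{eq:Phi}
\Phi_n(\rho)=\Big(1-\rho+\frac1{n+1}\Big)\rho^{\,n+1}.
\end{equation}
This is $1/(n+1)$ at $\rho=1$, and it decays exponentially for $\rho<1$.
\begin{enumerate}
\item A three-state example shows that the guarantee in~\cite[Theorem 3.17]{Zhong21} is false. The violation probability can be arbitrarily close to one (Proposition~\ref{prop:counter}).
\item Given the optimal value function, a \emph{nested supervisor} is sound and uses at most $n$ simulated runs on average, for every controller. It overrides controllers of risk at most $\rho\eta$ with probability at most $2\Phi_n(\rho)$ (Theorem~\ref{thm:nested}).
\item Given any certificate with $v\le\eta/2$, a \emph{splitting supervisor} is sound and overrides controllers of true risk at most $\rho\eta$ with probability at most $18H\Phi_n(\rho)$. This includes controllers whose safety the certificate cannot establish. If the certificate is at most $C(V^*+\eta)$, the expected number of controller calls is at most $45CH^3(n+1)$ (Theorem~\ref{thm:split}).
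\item On a two-step plant, the rate~\eqref{eq:Phi} is optimal up to absolute constants in the prefactor and the exponent, and the factor $C$ cannot be avoided (Theorem~\ref{thm:lower}).
\end{enumerate}

{\bf Organization.}
Section~\ref{sec:problem} states the model and the problem. Section~\ref{sec:design} presents the advisor, the two supervisors and the lower bound. Section~\ref{sec:cases} evaluates the bounds on two examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendix~\ref{app}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries and Notations}
All spaces are standard Borel, and all given maps and kernels are measurable. We write $\N=\{0,1,\dots\}$, $t^+=\max\{t,0\}$ and $\E[Z;E]=\E[Z\one_E]$. The relative entropy between Bernoulli distributions with means $p'$ and $p$ is $\kl(p',p)$. Statement numbers from~\cite{Zhong21} refer to its arXiv version.

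\subsection{General Markov Decision Processes and Automata}
The plant is a general Markov decision process (gMDP) $\mathfrak D=(X,U,x_0,T,Y,h)$, with state set $X$, input set $U$, initial state $x_0$, transition kernel $T$ and output map $h:X\to Y$. The specification is a deterministic finite automaton (DFA) that reads labels of the outputs. Its state set is $Q$, and its accepting states $F\subseteq Q$ are absorbing.

We work with the product of the plant and the DFA. It has state set $S=X\times Q$, initial state $s_0$ and a kernel $P(ds'\,|\,s,u)$. Fix a horizon $H\ge1$ and a tolerance $\eta\in(0,1)$. A run \emph{fails} if $s_H\in B$. Here $B=X\times F$ if the DFA accepts bad prefixes, and $B=X\times(Q\setminus F)$ if it accepts good prefixes. These are the problems of worst-case violation and robust satisfaction in~\cite{Zhong21}.

\begin{example}[Running example]\label{ex:run}
The states are \emph{good}, \emph{doomed} and \emph{failed}, the initial state is good, and $U=\{0,1\}$. In the good state, input $0$ changes nothing. Input $1$ leads to the doomed state with probability $\eta$ and otherwise changes nothing. Under both inputs, the doomed state leads to the failed state, which is absorbing. The DFA accepts, and the run fails, once the failed state is seen.
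\end{example}

\subsection{Problem Formulation}
An \emph{unverified controller} $\pi$ has an initial memory and, for each time $k$, a kernel that takes the memory and the state $s_k$ and returns a proposal $u_k$ and a new memory. It may thus be randomized and history dependent. Its \emph{risk} $r(\pi)$ is the failure probability when all its proposals are applied.

A \emph{safety advisor} is a sequence of maps $\sigma_k:S\to U$. A \emph{supervisor} is a causal randomized algorithm that receives $s_k$ and $u_k$ and then applies either $u_k$ or $\sigma_k(s_k)$.

\begin{assumption}\label{asm}
The supervisor knows $P$, but it cannot inspect the controller. It can copy the controller's initial memory, or any memory produced so far, and call the controller on that copy and on a state of its choice. Such a \emph{simulated call} uses the same kernel as a real call, with fresh randomness. It does not affect the real controller or the plant.
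\end{assumption}

For a given supervisor, let $\Risk(\pi)$ be the failure probability of the supervised system, $\Int(\pi)$ the probability that at least one proposal is rejected, and $\Calls(\pi)$ the expected number of simulated calls. All three average over the plant, the controller and the supervisor, including its simulations. Integrating and sampling with respect to the known model are not counted in $\Calls$.

\begin{problem}\label{prob}
Design a supervisor that is \emph{sound}, meaning that $\Risk(\pi)\le\eta$ for every $\pi$, such that $\Calls(\pi)$ is small for every $\pi$ and $\Int(\pi)$ is small whenever $r(\pi)\le\eta$.
\end{problem}

The supervised and unsupervised runs can be coupled so that they agree until the first rejection. Hence supervision changes the mean of any $[0,1]$-valued performance measure by at most $\Int(\pi)$. The acceptance rate studied in~\cite{Zhong21} is at least $1-\Int(\pi)$.

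\section{Design of Safe-visor Architecture}\label{sec:design}

\subsection{Safety Advisor}
Let $V_k^*(s)$ be the infimum of the failure probability from state $s$ at time $k$, over all randomized history-dependent policies.

\begin{definition}[Certificate]\label{def:cert}
Given functions $V_k:S\to[0,1]$, put $\bar V_k(s,u)=\int V_{k+1}(s')P(ds'\,|\,s,u)$. The functions form a \emph{certificate} for the advisor if
\[
V_H=\one_B,\qquad \bar V_k(s,\sigma_k(s))\le V_k(s)\ \text{ for all } s \text{ and } k<H,\qquad v:=V_0(s_0)<\eta .
\]
The certificate is \emph{exact} if also $\bar V_k(s,u)\ge V_k(s)$ for all $k,s,u$, in which case $V=V^*$. It is \emph{$C$-accurate}, with $C\ge1$, if $V_k\le C(V_k^*+\eta)$ for all $k$.
\end{definition}

We call $b=\eta-v$ the \emph{budget} and $a_k=(\bar V_k(s_k,u_k)-V_k(s_k))^+$ the \emph{charge} of the proposal $u_k$. Our supervisors use the advisor from the first rejection onward. We denote the time of this rejection by $\tau$, with $\tau=H$ if there is none.

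\begin{lemma}\label{lem:account}
Every such supervisor satisfies $\Risk(\pi)\le\E V_\tau(s_\tau)\le v+\E\sum_{k<\tau}a_k$.
\end{lemma}

\begin{proof}
Condition on everything up to and including the decision at time $k$. The mean of $V_{k+1}(s_{k+1})-V_k(s_k)$ is then at most $a_k$ if $k<\tau$, and at most $0$ if $k\ge\tau$. Sum over these two ranges separately and use $V_H=\one_B$.
\end{proof}

For a finite MDP with $V_0^*(s_0)<\eta$, dynamic programming gives an exact certificate. For continuous state sets, the abstractions of~\cite{Zhong21} give a certificate, as we now explain.

That construction provides a finite gMDP with states $\hat x$ and kernel $\hat T$, a relation $\mathcal R$ containing $(x_0,\hat x_0)$, and an interface $\nu(x,\hat x,\hat u)\in U$. Related states have outputs at distance at most $\epsilon$. By~\cite[Assumption 3.7]{Zhong21}, the successors of related states under $\nu(x,\hat x,\hat u)$ and $\hat u$ can be coupled so that, given $\hat x'$, they are related with probability at least $1-\delta$.

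Dynamic programming on the abstraction gives failure bounds $\hat V_k(\hat x,q)$ and inputs $\hat u_k(\hat x,q)$. If $q\in F$ or $k=H$, then $\hat V_k(\hat x,q)$ is the indicator that $X\times\{q\}\subseteq B$. Otherwise,
\begin{equation}\label{eq:abs}
\hat V_k(\hat x,q)=\delta+(1-\delta)\sum_{\hat x'}\hat T\big(\hat x'\,|\,\hat x,\hat u_k(\hat x,q)\big)\max_{q'}\hat V_{k+1}(\hat x',q'),
\end{equation}
where $q'$ ranges over the successors of $q$ under plant outputs within $\epsilon$ of the output of $\hat x'$.

\begin{proposition}\label{prop:abs}
Write $s_0=(x_0,\bar q_0)$ and suppose that $\hat V_0(\hat x_0,\bar q_0)<\eta$. Put $V_k(x,q)=\one_B(x,q)$ if $q\in F$ or $k=H$. Otherwise put
\[
V_k(x,q)=\min\{\hat V_k(\hat x,q):(x,\hat x)\in\mathcal R\},\qquad \min\emptyset=1 .
\]
Then $V$ is a certificate for any advisor that applies $\nu(x,\hat x,\hat u_k(\hat x,q))$ with a minimizing $\hat x$ whenever there is one.
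\end{proposition}

\begin{proof}
For related states, $V_k(x,q)\le\hat V_k(\hat x,q)$. In particular $v<\eta$. The inequality $\bar V_k\le V_k$ is immediate if $q\in F$ or if no state is related to $x$. In the remaining case, use the coupling and condition on $\hat x'$. With probability at least $1-\delta$ the successors are related, and then $V_{k+1}$ is at most the maximum in~\eqref{eq:abs}. Otherwise it is at most one. Averaging over $\hat x'$ gives $\bar V_k\le\hat V_k(\hat x,q)=V_k(x,q)$.
\end{proof}

\subsection{Design of Supervisor}
We first explain why a new supervisor is needed.

\begin{proposition}\label{prop:counter}
In Example~\ref{ex:run}, take the plant as its own abstraction, with the equality relation, common noise and $\epsilon=\delta=0$. Under the history-based supervisor of~\cite[Definition 3.16]{Zhong21}, the controller that always proposes $1$ fails with probability $1-(1-\eta)^{H-1}$. For $H\ge3$, this contradicts the bound $\eta$ in~\cite[Theorem 3.17]{Zhong21}.
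\end{proposition}

\begin{proof}
In the good state, the abstract input $1$ is the only one that preserves the relation under the proposal $1$. The supervisor therefore accepts this proposal at time $k$ if
\[
1-\big(1-\bar V_k(s_k,1)\big)\prod_{j<k}P(S\setminus B\,|\,s_j,u_j)\le\eta ,
\]
where $V=V^*$. While the plant is good, every factor of the product equals one, because the failed state is two steps away. For $k\le H-2$ we have $\bar V_k(s_k,1)=\eta$. So each of these $H-1$ proposals is accepted if the plant is still good, and it dooms the plant with probability $\eta$.
\end{proof}

The proof in~\cite{Zhong21} uses the acceptance inequality on every history. That inequality need not hold on a history where the proposal is rejected, such as one that has reached the doomed state.

{\bf Nested Experiments.}
Both of our supervisors rest on one construction. An \emph{experiment} is a terminating randomized computation with a nondecreasing \emph{clock}. The clock starts at zero and ends at a random value $A$ of finite mean.

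\begin{definition}[Level-$n$ version of an experiment]\label{def:nested}
Draw an independent Poisson process of rate one on $(0,\infty)$, and call its points \emph{ticks}. Run the experiment. Whenever the clock advances, pause and \emph{audit}, in order, the ticks that it has just reached.
\begin{itemize}
\item If $n=0$, every audit fails, and nothing is computed.
\item If $n\ge1$, an audit is a fresh, independent execution of the level-$(n-1)$ version. It fails if that execution aborts.
\end{itemize}
At the first failed audit, the level-$n$ version \emph{aborts}.
\end{definition}

Let $\theta_n$ be the probability of aborting, and put $\theta_{-1}=1$. For the analysis, we let the experiment run to its end and attach an independent audit to every tick. Let $\zeta$ be the first tick whose audit fails. The level-$n$ version aborts exactly when $\zeta\le A$.

\begin{lemma}\label{lem:nested}
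For every experiment and every $n\in\N$:
\begin{enumerate}
\item $\theta_n=\E[1-e^{-\theta_{n-1}A}]\le\theta_{n-1}$.
\item The expected number of audits started directly by the level-$n$ version is
\[
\E\min\{A,\zeta\}\le\min\{1,\E A\}.
\]
Their expected total cost is this number times the expected cost of one audit.
\item If $\E A\le\rho$ with $\rho\in(0,1]$, then $\theta_n\le\min\{\rho^{n+1},2\Phi_n(\rho)\}$.
\end{enumerate}
\end{lemma}

Part (ii) holds however large or heavy-tailed $A$ is. Failed audits arrive at rate $\theta_{n-1}$ per unit of clock, and at most one occurs. So $\theta_{n-1}\E\min\{A,\zeta\}=\theta_n\le\theta_{n-1}$. This one inequality will bound both the risk and the simulation cost.

{\bf Supervisor for Exact Certificates.}
Here the experiment is a run of the controller, and the clock measures the charges.

\begin{definition}[Nested supervisor]\label{def:sup1}
Consider the experiment that runs $\pi$ from $s_0$ and advances the clock by $a_k/b$ just before applying $u_k$. The \emph{nested supervisor} executes its level-$n$ version on the real plant, with all audits performed in simulation. If it aborts, the current proposal is rejected and the advisor takes over.
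\end{definition}

The \emph{load} of $\pi$ is $\ell(\pi)=\E\sum_{k<H}a_k/b$, computed along the unsupervised run. For an exact certificate, summing the increments of $V_k(s_k)$ gives $\ell(\pi)=(r(\pi)-v)/(\eta-v)$. In that case $r(\pi)\le\rho\eta$ with $\rho\le1$ implies $\ell(\pi)\le\rho$.

\begin{theorem}\label{thm:nested}
Let Assumption~\ref{asm} hold, let $V$ be any certificate and let $n\in\N$. For every controller $\pi$, the nested supervisor has the following properties.
\begin{enumerate}
\item $\Risk(\pi)\le\eta$.
\item The expected number of simulated runs is at most $\sum_{j=1}^n\min\{1,\ell(\pi)\}^j\le n$. In particular, $\Calls(\pi)\le nH$.
\item If $\ell(\pi)\le\rho$ with $\rho\in(0,1]$, then $\Int(\pi)\le\min\{\rho^{n+1},2\Phi_n(\rho)\}$. For an exact certificate, this applies whenever $r(\pi)\le\rho\eta$.
\item Let the certificate be exact. Suppose that some supervisor, possibly designed with full knowledge of $\pi$, achieves failure probability at most $\eta$ with intervention probability $p$. Then $\Int(\pi)\le2/(n+3)+\sqrt{3p}$.
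\end{enumerate}
\end{theorem}

\begin{remark}[Offline audits]\label{rem:offline}
The audits do not depend on the real run. One can fix $t>0$ and compute $\min\{\zeta,t\}$ before the run starts, using at most $nt$ simulated runs on average. At runtime, the supervisor then only compares its clock with this number. Soundness is preserved, since the threshold has not increased. By Markov's inequality, $\Int(\pi)$ grows by at most $\ell(\pi)/t$. Moreover, Lemma~\ref{lem:account} gives $\Risk(\pi)\le v+bt$ even if the controller behaves differently in simulation.
\end{remark}

{\bf Supervisor for Conservative Certificates.}
With a conservative certificate, a safe controller may have a large load. It may enter states that the certificate considers dangerous and then leave them unharmed. To allow this, the clock should count actual failures. These are too rare for plain simulation, so we use the certificate to guide the simulations towards them. Put
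\[
W_k=V_k+\eta,\qquad \bar W_k=\bar V_k+\eta,\qquad w=v+\eta,\qquad \kappa=\frac wb=\frac{\eta+v}{\eta-v},
\]
and define the \emph{gain} and the \emph{tilted kernel} by
\[
G_k(s,u)=\frac{\bar W_k(s,u)}{W_k(s)},\qquad
\tilde P_k(ds'\,|\,s,u)=\frac{W_{k+1}(s')}{\bar W_k(s,u)}\,P(ds'\,|\,s,u).
\]
For a gain $G$, let $p_i=\min\{1,(G-i+1)^+\}$ for $i\ge1$. Then $\sum_ip_i=G$.

\begin{definition}[Exploration]\label{def:explore}
A \emph{node} $z=(k,s,m)$ consists of a time, a state and a controller memory. To \emph{visit} it, proceed as follows.
\begin{itemize}
\item If $k<H$, call the controller and obtain a proposal $u$ and a memory $m'$. With $G=G_k(s,u)$, draw $K\in\{\lfloor G\rfloor,\lceil G\rceil\}$ such that $\PP\{K\ge i\}=p_i$. Then generate and visit $K$ children, one after another. A \emph{child} is a node $(k+1,s',m')$ with $s'$ drawn independently from $\tilde P_k(\cdot\,|\,s,u)$.
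\item If $k=H$, advance the clock by $c\,\one_B(s)$, where $c=w/(\eta(1+\eta))$.
\end{itemize}
An \emph{exploration} is the experiment that visits the node formed by time $0$, the state $s_0$ and the initial memory. In its level-$n$ version, a failed audit ends the whole exploration.
\end{definition}

The final clock of an exploration has mean exactly $r(\pi)/\eta$, as shown in the appendix. Its distribution may be heavy-tailed, so averaging a few explorations does not give a sound test. Instead, we make the real run behave like one line of descent in an exploration.

\begin{definition}[Splitting supervisor]\label{def:sup2}
The \emph{splitting supervisor} has two stages.
\begin{enumerate}
\item \emph{Admission.} Execute a Poisson number, with mean $\kappa(H+1)$, of independent level-$n$ explorations. If any of them aborts, use the advisor from time $0$.
\item \emph{Tracking.} Otherwise, start a new clock, whose ticks are audited as in a level-$n$ exploration. At time $k$, receive the real proposal $u_k$, put $G=G_k(s_k,u_k)$, and draw $J$ with $\PP\{J=i\}=p_i/G$. Generate and visit $J-1$ children, using $\tilde P_k(\cdot\,|\,s_k,u_k)$ and copies of the real controller's new memory. If an audit fails, stop simulating, reject $u_k$ and let the advisor take over. If none fails, apply $u_k$.
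\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:split}
Let Assumption~\ref{asm} hold, let $V$ be any certificate and let $n\in\N$. For every controller $\pi$, the splitting supervisor has the following properties.
\begin{enumerate}
\item $\Risk(\pi)\le\eta$.
\item If $r(\pi)\le\rho\eta$ with $\rho\in(0,1]$, then $\Int(\pi)\le6\kappa H\,\Phi_n(\rho)$.
\item If the certificate is $C$-accurate, then $\Calls(\pi)\le15\kappa CH^3(n+1)$.
\end{enumerate}
The supervisor does not need to know $C$ or $\rho$. If $v\le\eta/2$, then $\kappa\le3$.
\end{theorem}

The bounds in (i) and (ii) involve the certificate only through its initial value. Thus, once $v\le\eta/2$, a coarse abstraction raises the cost of supervision but does not limit the permissiveness that can be reached.

\subsection{Optimality}
One plant gives the lower bounds for both supervisors.

\begin{example}[Two-step plant]\label{ex:two}
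Let $C\ge2$, $0<\eta\le1/C$, $H=2$ and $U=\{0,1\}$. The states are an initial state, the points of $[0,1)$, and two absorbing states, \emph{rest} and \emph{failed}. From a non-absorbing state, input $0$ leads to rest. From the initial state, input $1$ leads to a uniform point of $[0,1)$. From such a point, input $1$ leads to the failed state with probability $C\eta$, and to rest otherwise.

The \emph{optimal advisor} always applies $0$. The \emph{conservative advisor} applies $1$ on $[0,1)$ and $0$ elsewhere. Each has its own failure probability as a certificate, with $v=0$. The first certificate is exact and the second is $C$-accurate.
\end{example}

\begin{theorem}\label{thm:lower}
In Example~\ref{ex:two}, take either the optimal advisor with $C=2$, or the conservative advisor with any $C\ge2$. Let $n\in\N$. Every sound supervisor that obeys Assumption~\ref{asm} and has $\Calls(\pi)\le Cn/2$ for all $\pi$ satisfies
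\[
\sup_{\pi:\ r(\pi)\le\rho\eta}\Int(\pi)\ \ge\ \frac1{2000}\Big(1-\rho+\frac1{n+1}\Big)\rho^{11(n+1)}
\qquad\text{for all }\rho\in(0,1].
\]
The supremum may be restricted to deterministic memoryless controllers.
\end{theorem}

Consider the expected number of calls needed to override controllers of risk at most $\rho\eta$ with probability at most $\alpha$, in the worst case over tolerances, plants and $C$-accurate certificates with $v\le\eta/2$. Fix $H\ge2$ and let $\alpha\to0$. By Theorems~\ref{thm:split} and~\ref{thm:lower}, for $C\ge2$ this number is $\Theta(C/\alpha)$ if $\rho=1$, and $\Theta(C\log(1/\alpha))$ for fixed $\rho<1$. (Idle steps extend Example~\ref{ex:two} to longer horizons.) For exact certificates, the same orders hold without the factor $C$.

\section{Case Studies}\label{sec:cases}
The figures in this section are evaluations of the proved bounds, not simulation results.

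\subsection{Running Example}
Take Example~\ref{ex:run} with $\eta=10^{-9}$, $H>100$ and the exact certificate. In the good state, each proposal $1$ before time $H-1$ advances the clock by one. The nested supervisor holds the controller of Proposition~\ref{prop:counter} to failure probability at most $\eta$.

Now consider a controller that, in one run out of $200$, needs input $1$ for the first $100$ steps, and otherwise never uses it. Its risk is at most $\eta/2$. Capping the total charge of every run at $b$ would be sound, but it would never let this manoeuvre finish. The first row of Table~\ref{tab} shows that the nested supervisor almost never interferes.

\begin{table}[ht]
\caption{Bounds from Theorem~\ref{thm:nested}, valid for every plant with an exact certificate.}\label{tab}
\begin{tabular}{cccc}
\toprule
Risk at most & $n$ & Intervention probability at most & Mean simulated runs at most\\
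\midrule
$0.5\,\eta$ & $29$ & $10^{-9}$ & $1$\\
$0.9\,\eta$ & $99$ & $6\times10^{-6}$ & $9$\\
$\eta$ & $199$ & $10^{-2}$ & $199$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Two-step Plant}
Take Example~\ref{ex:two} with the conservative advisor. The controller that proposes $1$ and then $0$ has risk zero, but its total charge is $C\eta$ in every run. For the nested supervisor, $\theta_n=1-e^{-C\theta_{n-1}}$, which stays above $3/4$. The splitting supervisor never overrides this controller, because no exploration reaches a failed state.

\section{Conclusion}\label{sec:conclusion}
For a known plant and a controller that can be simulated faithfully, the bound $\eta$ can be enforced for all controllers while safe ones are almost never overridden. The number of controller calls depends on the accuracy $C$ of the certificate and on the relative margin $\kappa$, and not otherwise on $\eta$. For a fixed horizon and $v\le\eta/2$, we determined its worst-case order. We have not determined the best dependence on $H$ for conservative certificates, and Theorem~\ref{thm:split} promises no permissiveness for unsafe controllers. Our cost bounds hold in expectation and exclude computations on the model. Hard deadlines for the splitting supervisor and errors in the plant model remain to be treated.

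\appendix
\section{Proofs of Lemma~\ref{lem:nested} and Theorems~\ref{thm:nested}, \ref{thm:split} and~\ref{thm:lower}}\label{app}

{\bf Proof of Lemma~\ref{lem:nested}.}
If $A=0$ almost surely, no audit is started and all claims hold. Assume otherwise.

(i) The ticks whose audits fail form a Poisson process of rate $\theta_{n-1}$, independent of the experiment. Hence $\zeta$ is exponential with this rate, and
\[
\theta_n=\PP\{\zeta\le A\}=\E[1-e^{-\theta_{n-1}A}]>0 .
\]
The right side is increasing in $\theta_{n-1}$, and $\theta_0\le1=\theta_{-1}$. Induction gives $\theta_n\le\theta_{n-1}$.

(ii) A tick at position $t$ is audited exactly when $t\le A$ and no earlier audit has failed. The expected number of such ticks is
\[
\int_0^\infty\PP\{A\ge t\}\,e^{-\theta_{n-1}t}\,dt=\E\min\{A,\zeta\}=\frac{\theta_n}{\theta_{n-1}} .
\]
This is at most $\E A$, and it is at most one by (i). Whether the $j$-th audit is started does not depend on that audit's own randomness. Summing over $j$ gives the statement about costs.

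(iii) We have $1-e^{-x}\le2x/(2+x)\le x$ for $x\ge0$. By Jensen's inequality, $\theta_n\le1-e^{-\rho\theta_{n-1}}$. Therefore $\theta_n\le\rho^{n+1}$ and
\[
\frac1{\theta_n}\ge\frac1{\rho\theta_{n-1}}+\frac12 .
\]
Iterating from $\theta_{-1}=1$ gives
\[
\frac1{\theta_n}\ge\rho^{-(n+1)}+\frac12\sum_{j=0}^n\rho^{-j}\ge\frac12\rho^{-(n+1)}\sum_{j=0}^n\rho^j .
\]
For $\rho<1$, the inequality $\rho^{n+1}\le1/(1+(n+1)(1-\rho))$ yields
\[
\sum_{j=0}^n\rho^j=\frac{1-\rho^{n+1}}{1-\rho}\ge\Big(1-\rho+\frac1{n+1}\Big)^{-1}.
\]
For $\rho=1$, the first and last expressions are equal. So $\theta_n\le2\Phi_n(\rho)$. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:nested}.}
For the experiment of Definition~\ref{def:sup1}, we have $\E A=\ell(\pi)$ and $\Int(\pi)=\theta_n$.

(i) The proposal that takes the clock to $\zeta$ or beyond is rejected. Thus $\sum_{k<\tau}a_k\le b\min\{A,\zeta\}$. Lemmas~\ref{lem:account} and~\ref{lem:nested}(ii) give $\Risk(\pi)\le v+b=\eta$.

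(ii) Let $c_j$ be the expected number of runs in all the audits of a level-$j$ execution, nested ones included. Then $c_0=0$, and $c_j\le\min\{1,\ell(\pi)\}(1+c_{j-1})$ by Lemma~\ref{lem:nested}(ii). The claim follows by induction.

(iii) This is Lemma~\ref{lem:nested}(iii).

(iv) Restrict the law of the run under the other supervisor to the event that it never intervenes. This measure is dominated by the unsupervised law. It therefore has a density $Z\in[0,1]$ with $\E Z=1-p$.

Since the certificate is exact, the failure probability of any closed loop equals $v$ plus the expected total charge of the applied inputs. Charges are nonnegative, so $\E[ZA]\le1$. By concavity, for $\theta\ge0$,
\[
\E[1-e^{-\theta A}]\le p+\E[Z(1-e^{-\theta A})]\le p+\E[1-e^{-\theta ZA}]\le p+1-e^{-\theta}.
\]
Hence $\theta_n\le p+f(\theta_{n-1})$, where $f(t)=2t/(2+t)=t-g(t)$ and $g(t)=t^2/(2+t)$.

Put $y=\sqrt{3p}$. We may assume $y\le1$, and then $g(y)\ge p$. The function $g$ is superadditive because $g(t)/t$ increases. It follows that
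\[
p+f(t+y)\le p+f(t)+y-g(y)\le f(t)+y .
\]
Finally, $f$ is increasing and $f(2/(n+2))=2/(n+3)$. Induction from $\theta_{-1}=1$ gives $\theta_n\le2/(n+3)+y$. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:split}.}
Gains are at most $(1+\eta)/\eta$, so an exploration has boundedly many nodes of its own, and Lemma~\ref{lem:nested} applies to it. Throughout, $A$, $\zeta$ and $\theta_n$ refer to explorations.

Let $\PP^\circ$ and $\E^\circ$ refer to the real run under the tracking stage alone, with admission omitted. Let $z_k$ be the real node at time $k$, and let $\Risk^\circ$ be the failure probability of this run. The event $\{\tau\ge k\}$ means that $u_0,\dots,u_{k-1}$ were accepted.

The ticks have independent, stationary increments. Consequently, once a visit has begun, its law depends only on the node being visited.

\emph{Step 1: the real run is a line of descent.}
Let $\mathcal Z_k$ be the collection of time-$k$ nodes, counted with multiplicity, whose visits begin in a level-$n$ exploration. Nodes inside its audits are not included. We claim that, for every function $\varphi\ge0$,
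\begin{equation}\label{eq:spine}
w\,\E\sum_{z\in\mathcal Z_k}\varphi(z)=\E^\circ\big[W_k(s_k)\varphi(z_k);\ \tau\ge k\big].
\end{equation}
For $k=0$, this holds because $W_0(s_0)=w$.

For the induction step, fix a node $(k,s,m)$ and the controller's response $(u,m')$. This response has the same law in both processes. Let $\beta$ be the probability that generating and visiting one child causes no failed audit.

In the exploration, the visit to the $i$-th child begins with probability $p_i\beta^{i-1}$. The expected measure of the states of the visited children is thus
\[
\sum_ip_i\beta^{i-1}\,\tilde P_k(ds'\,|\,s,u).
\]
In the tracking stage, the probability of accepting $u$ and moving to $ds'$ is
\[
\sum_i\frac{p_i}{G}\,\beta^{i-1}\,P(ds'\,|\,s,u).
\]
The first measure is the second multiplied by $G\,W_{k+1}(s')/\bar W_k(s,u)=W_{k+1}(s')/W_k(s)$. The new memory is $m'$ in both. Applying~\eqref{eq:spine} at time $k$ to the expected sum of $\varphi$ over the visited children therefore gives~\eqref{eq:spine} at time $k+1$.

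The same argument applies with all audits switched off. Then $\beta=1$, and the real run is unsupervised. Taking $k=H$ and $\varphi=\one_B$ shows that a complete exploration has on average $(1+\eta)r(\pi)/w$ leaves in $B$. Hence
\begin{equation}\label{eq:mean}
\E A=r(\pi)/\eta .
\end{equation}

\emph{Step 2: comparison of one tracking step with one visit.}
We always have $J-1\le\lceil G\rceil-1\le\lfloor G\rfloor\le K$. So the simulations made by the tracking stage at a node can be coupled with an initial part of a visit to that node.

Let $\varphi(z)$ be the probability that a visit to $z$ ends in a failed audit. The probability of rejecting at $z$ is at most $\varphi(z)$. An exploration aborts inside at most one of its visits to time-$k$ nodes, so $\E\sum_{\mathcal Z_k}\varphi\le\theta_n$. Summing~\eqref{eq:spine} over $k<H$ gives
\begin{equation}\label{eq:reject}
\E^\circ[W_\tau(s_\tau);\ \tau<H]\le wH\theta_n .
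\end{equation}

Next let $\varphi(z)$ be the expected number of calls in a visit to $z$, and let $D_n$ be the expected number of calls in a level-$n$ exploration. In both cases we include the calls inside audits. Visits to different time-$k$ nodes are disjoint, so $\E\sum_{\mathcal Z_k}\varphi\le D_n$. Since $W_k\ge\eta$ and $w/\eta\le\kappa$, identity~\eqref{eq:spine} gives
\begin{equation}\label{eq:trackcost}
\E^\circ[\text{number of simulated calls}]\le\kappa HD_n .
\end{equation}

\emph{Step 3: soundness.}
Let $L$ be the number of nodes of $\mathcal Z_H$ with state in $B$. If the exploration does not abort, then $cL=A<\zeta$. If it aborts, then $c(L-1)<\zeta\le A$. Lemma~\ref{lem:nested}(ii) thus gives $c\,\E L\le1+c\theta_n$. By~\eqref{eq:spine},
\[
\PP^\circ\{\tau=H,\ s_H\in B\}=\frac{w}{1+\eta}\,\E L=\eta c\,\E L\le\eta+w\theta_n .
\]
Combining this with the first inequality of Lemma~\ref{lem:account} and with~\eqref{eq:reject}, we obtain
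\begin{equation}\label{eq:trackrisk}
\Risk^\circ\le\eta+w(H+1)\theta_n=v+b(1+x),\qquad x:=\kappa(H+1)\theta_n .
\end{equation}
Admission is independent of the tracking stage and succeeds with probability $e^{-x}$. If it does not succeed, the failure probability is at most $v$. Hence
\[
\Risk(\pi)\le v+b\,e^{-x}(1+x)\le v+b=\eta .
\]

\emph{Step 4: interventions.}
Admission fails with probability at most $x$. By~\eqref{eq:reject} and $W_k\ge\eta$, the tracking stage rejects with probability at most $\kappa H\theta_n$. So $\Int(\pi)\le\kappa(2H+1)\theta_n\le3\kappa H\theta_n$. Part (ii) now follows from~\eqref{eq:mean} and Lemma~\ref{lem:nested}(iii).

\emph{Step 5: cost.}
The controller together with the tracking stage is a randomized history-dependent policy. Its conditional failure probability at time $k$ is therefore at least $V_k^*(s_k)$. By $C$-accuracy, by~\eqref{eq:trackrisk} and by $\eta\le w$,
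\[
\E^\circ W_k(s_k)\le C(\Risk^\circ+\eta)+\eta\le(2C+1)\eta+Cw(H+1)\le5CHw .
\]
Take $\varphi=1$ in~\eqref{eq:spine} and sum over $k<H$. This shows that a level-$n$ exploration makes at most $5CH^2$ calls of its own on average. The bound holds at every level and for every controller.

By Lemma~\ref{lem:nested}(ii), $D_0\le5CH^2$ and $D_j\le5CH^2+D_{j-1}$. Thus $D_n\le5CH^2(n+1)$. Adding the cost of admission to~\eqref{eq:trackcost} gives
\[
\Calls(\pi)\le\kappa(2H+1)D_n\le15\kappa CH^3(n+1).
\]
This completes the proof. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:lower}.}
Divide $[0,1)$ into $M$ equal cells. For a labelling $\omega\in\{0,1\}^M$, let $\pi_\omega$ propose $1$ in the initial state, the label of the current cell on $[0,1)$, and $0$ elsewhere. If $f$ is the fraction of labels equal to one, then $r(\pi_\omega)=C\eta f$.

Let $I_p$ be the mean of $\Int(\pi_\omega)$ when the labels are independent Bernoulli variables with mean $p$. Put
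\[
\gamma=\frac12\max\Big\{1-\rho,\frac1{n+1}\Big\}\le\frac12,\qquad
p=\frac\rho C,\qquad p'=\frac{1+\gamma}C,\qquad \lambda=\ln\frac1\rho .
\]

\emph{Step 1: soundness forces $I_{p'}\ge\gamma/2$ for large $M$.}
Take the optimal advisor and $C=2$. By soundness, the probability of reaching a cell labelled $1$ and never intervening is at most $1/2$. The probability of reaching a cell labelled $0$ is at most $1-f$. Hence $\Int(\pi_\omega)\ge f-1/2$, and $I_{p'}\ge\gamma/2$.

Now take the conservative advisor. On a cell labelled $1$, both available inputs are $1$. If the first proposal is accepted with probability $q$, the failure probability is therefore at least $qC\eta f$. For $f>0$, soundness gives $\Int(\pi_\omega)\ge1-1/(Cf)$. By the law of large numbers,
\[
\liminf_{M\to\infty}I_{p'}\ge\frac{\gamma}{1+\gamma}>\frac\gamma2 .
\]

\emph{Step 2: the two families are hard to distinguish.}
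Each call reveals at most one new label, and each new label is a fresh Bernoulli sample. Counting the real run, the expected number of revealed labels is at most $Cn/2+1\le C(n+1)/2$.

We use the change-of-measure inequality of~\cite[Lemma 1]{KCG}. It states that if an almost surely terminating procedure reads $N$ independent Bernoulli samples, then every event $E$ that it determines satisfies
\[
\kl\big(\PP_{p'}(E),\PP_p(E)\big)\le\E_{p'}[N]\,\kl(p',p).
\]
We apply it to the event that the supervisor intervenes. Since $\kl(p',p)\le\kl(p',p)+\kl(p,p')$,
\[
\kl(p',p)\le(p'-p)\ln\frac{(1+\gamma)(C-\rho)}{\rho\,(C-1-\gamma)}
\le\frac{3\gamma}C\Big(\ln\frac{1+\gamma}{1-\gamma}+\ln\frac{2-\rho}\rho\Big)
\le\frac{3\gamma}C(3\gamma+2\lambda).
\]
The second inequality uses $1-\rho\le2\gamma$ and the fact that the logarithm decreases in $C$. The third uses $\gamma\le1/2$ and $\rho(2-\rho)\le1$.

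On the other hand, $\kl(I_{p'},I_p)\ge I_{p'}\ln(I_{p'}/I_p)-I_{p'}$. Dividing by $I_{p'}\ge\gamma/2$ and using $2\gamma\le\lambda+1/(n+1)$, we get
\[
\ln\frac{I_{p'}}{I_p}\le1+3(n+1)(3\gamma+2\lambda)\le\frac{11}2+\frac{21}2(n+1)\lambda .
\]
We have $\gamma/2\ge\frac18\big(1-\rho+\frac1{n+1}\big)$ and $8e^{11/2}<2000$. So, for all large $M$,
\[
I_{\rho/C}\ge\Psi(\rho):=\frac1{2000}\Big(1-\rho+\frac1{n+1}\Big)\rho^{11(n+1)} .
\]

\emph{Step 3: passing to deterministic controllers of the required risk.}
Apply this bound with $\rho_1\in(0,\rho)$ in place of $\rho$. For labels with mean $\rho_1/C$, the probability that $r(\pi_\omega)>\rho\eta$ tends to zero as $M\to\infty$. The supremum in the theorem is therefore at least $\Psi(\rho_1)$. Letting $\rho_1\uparrow\rho$ completes the proof. \qed

\end{document}
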